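\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\allowdisplaybreaks
\newcommand{\ii}{\mathcal{I}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\cc}{\mathbb{C}}
\newcommand{\ee}{\mathcal{E}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Poi}{\mathsf{P}}
\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Spurious local minima of positive deautoconvolution\\ for random signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of a positive signal of length $m+1$ from its autoconvolution by minimization of the I-divergence. The data are exact, and the entries of the signal are independent, with a common nondegenerate law supported on a compact subset of $(0,\infty)$. We prove that, with probability tending to one as $m\to\infty$, the criterion has at least $2^{m^\gamma}-1$ local minimizers that are not global. Here $\gamma>0$ is a small absolute constant. These minimizers lie in disjoint open sets which the alternating minimization algorithm of Finesso and Spreij cannot leave, and some of these sets come within any fixed distance of the true signal. The minimizers are obtained by reversing the sign of the Fourier transform near selected frequencies. The main step is a localization inequality, which shows that the costs of such reversals add up with a polynomially small error.

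\medskip\noindent\textsl{AMS subject classification:} 93B30, 94A17, 90C26, 60G15
\end{abstract}

\section{Introduction}

The recovery of a signal from its convolution with itself is a standard example of a nonlinear inverse problem, see \cite{GH}. For nonnegative signals, Choi and Lanterman~\cite{CL} and Finesso and Spreij~\cite{FS} fit the autoconvolution to the data in I-divergence by a multiplicative descent algorithm. A variant for truncated data is treated in~\cite{FS2}. The criterion is not convex, so the value of the method depends on its local minima.

What is known about them in \cite{FS} is numerical. There the true signal is drawn at random, with $26$ independent entries uniform on $[1,11]$, and the data are exact. Most runs of the algorithm recover the signal. One reported run stops at a local minimum that is not global, although its autoconvolution is very close to the data. Similar behavior of a related algorithm for phase retrieval is documented in~\cite{CLR}. This raises the question whether such minima are accidents of particular signals, or a feature of almost every long signal.

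Results on other problems suggest opposite answers. With enough independent Gaussian measurements, least squares phase retrieval has no spurious local minima~\cite{SQW}. Neither does the least squares fit of a univariate sum of squares by two or more squares of polynomials~\cite{LYP}, and deautoconvolution is the case of a single square. On the other hand, the Gaussian mixture likelihood has bad local maxima for suitably designed parameters~\cite{JZBWJ}, and spherical spin glasses have exponentially many local minima on average~\cite{ABC}. The latter count rests on the Kac--Rice formula and on rotational invariance, which is absent here. For matrices built from shifts of one random sequence, Onatski and Kargin~\cite{OK} showed that rare frequency bands drive the least singular value to zero. That is a linear phenomenon, and it does not produce a second minimum.

This paper answers the question, for the model used in the experiments of \cite{FS} and for every other nondegenerate law on a compact subset of $(0,\infty)$. With probability tending to one, the criterion has at least $2^{m^\gamma}-1$ spurious local minimizers. Each lies in its own open trap for the algorithm. Some traps come arbitrarily close to the true signal, whose norm is of order $\sqrt m$. We know of no earlier rigorous result on spurious minima of this criterion for random signals.

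The mechanism is that the data determine the Fourier transform of the signal only up to a sign at each frequency. If the transform has a bump surrounded by a quiet zone, the sign of the bump can be reversed at a small cost, and undoing the reversal requires crossing a much higher barrier. Such patchworks are familiar from the twin image problem~\cite{GF} and from the instability of phase retrieval~\cite{ADGY}. They yield local minimizers at once as long as the total cost of the reversals stays below one barrier. With $m^\gamma$ reversals the total cost is far larger, and one has to rule out that crossing one barrier is paid for by savings elsewhere. The frequencies interact at long range, because the support of the signal has sharp ends, and the linearized problem is not uniformly well conditioned. Proposition~\ref{prop:loc} overcomes both difficulties. It combines Widman's hole filling technique~\cite{W} with the argument behind Szeg\H{o}'s prediction theorem. The final gluing follows the pattern of multibump constructions~\cite{CZR}.

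The paper is organized as follows. Section~\ref{sec:problem} states the problem and the result. Section~\ref{sec:cont} moves to continuous time. Section~\ref{sec:reg} finds many frequencies at which a reversal is possible, and Section~\ref{sec:loc} proves the localization inequality. Section~\ref{sec:traps} constructs the traps and discusses what remains open.

\section{Problem statement and main result}\label{sec:problem}

Let $x=(x_0,\dots,x_m)$ be a strictly positive signal, and let $y=x*x$, that is $y_j=\sum_kx_kx_{j-k}$ for $0\le j\le 2m$.

\begin{problem}\label{problem}
Minimize, over $z\in\rr_+^{m+1}$,
\[
\ii(z)=\sum_{j=0}^{2m}\Big(y_j\log\frac{y_j}{(z*z)_j}-y_j+(z*z)_j\Big).
\]
\end{problem}

The sublevel sets of $\ii$ are compact. Since $z*z=x*x$ forces $z=\pm x$, the only global minimizer is $x$. We call every other local minimizer \emph{spurious}. The algorithm of \cite{CL,FS} is the following.

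\begin{algorithm}\label{algo}
Starting from a strictly positive $z^0$, and with $c=(\sum_jy_j)^{1/2}$, put
\[
z_j^{t+1}=\frac{z_j^t}{c}\sum_{k=0}^m\frac{z_k^t\,y_{j+k}}{(z^t*z^t)_{j+k}},\qquad j=0,\dots,m.
\]
\end{algorithm}

\begin{theorem}\label{thm}
There is an absolute constant $\gamma>0$ with the following property. Let $x_0,\dots,x_m$ be independent, with a fixed nondegenerate law supported on a compact subset of $(0,\infty)$. Let $y=x*x$ and fix $\beta>0$. With probability tending to one as $m\to\infty$, there are an integer $K\ge m^\gamma$ and sets $\mathcal T_S$, indexed by the subsets $S$ of $\{1,\dots,K\}$, that are relatively open in $\rr^{m+1}_+$, have pairwise disjoint compact closures, and satisfy the following.
\begin{enumerate}[label=(\roman*)]
\item Each $\mathcal T_S$ contains a local minimizer $z^S$ of Problem~\ref{problem}. One has $z^\emptyset=x$, and $0<\ii(z^S)\le\beta|S|$ for $S\neq\emptyset$.
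\item If Algorithm~\ref{algo} starts in $\mathcal T_S$, all its iterates belong to $\mathcal T_S$. In particular, if $S\ne\emptyset$ then $x$ is not one of their limit points.
\item Each $\mathcal T_{\{k\}}$ contains a strictly positive point at Euclidean distance at most $\beta$ from $x$.
\end{enumerate}
\end{theorem}

\begin{remark}
Scaling a local minimizer $z$ shows that $\sum_j(z*z)_j=\sum_jy_j$, a quantity of order $m^2$. By Pinsker's inequality, the relative $\ell^1$ distance between $z^S*z^S$ and $y$ is therefore $O(\sqrt{|S|}/m)$. This agrees with the observation in \cite{FS} that a failed run still fits the data very well.
\end{remark}

We need only one property of the algorithm.

\begin{lemma}\label{lem:segment}
On the segment joining $z^t$ to $z^{t+1}$ one has $\ii\le\ii(z^t)$.
\end{lemma}

\begin{proof}
By Jensen's inequality, as in \cite[Section~3]{FS},
\[
\ii(z)\le \text{const}-2c\sum_jz_j^{t+1}\log z_j+\Big(\sum_jz_j\Big)^2,
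\]
with a constant that gives equality at $z=z^t$. The right hand side is convex in $z$ and is minimal at $z^{t+1}$.
\end{proof}

Both the problem and the algorithm are compatible with scaling. We therefore assume that the $x_j$ have variance one, and we write $\mu$ for their mean.

\section{Passage to continuous time}\label{sec:cont}

Put $n=m+1$ and identify $v\in\rr^n$ with the step function equal to $\sqrt n\,v_j$ on $[j/n,(j+1)/n)$. This preserves the norm. The convolution of two such functions is piecewise linear, vanishes at $0$ and $2$, and takes the value $(v*v')_j$ at $t_j=(j+1)/n$. Let
\[
w(t)=\min(t,2-t),\qquad w_j=nw(t_j).
\]
Since $y_j$ is a sum of $w_j$ products, it is close to $\mu^2w_j$. To second order, $2\mu^2\ii(z)$ is thus $\int r^2/w$, where $r=z*z-y$. By convexity of $(r,w)\mapsto r^2/w$, every piecewise linear function of this kind satisfies
\begin{equation}\label{eq:trap}
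\int_0^2\frac{r^2}{w}\,dt\le\sum_j\frac{r_j^2}{w_j}.
\end{equation}

We work in the complex Hilbert space $L^2((0,2),w\,dt)$, with norm $\|\cdot\|$. It carries the closed form $D(g)=\int w|g'|^2$, defined on all locally absolutely continuous $g$ for which it is finite. Let $\Pi_M$ be the spectral projection of the associated operator onto $[0,M^2]$, so that
\[
D(\Pi_Mg)\le M^2\|\Pi_Mg\|^2,\qquad \|(1-\Pi_M)g\|^2\le M^{-2}D(g).
\]
For complex $x,h\in L^2(0,1)$, with $x$ regarded as fixed, put $z=x+h$ and
\[
r=2x*h+h*h,\qquad \ee(h)=\|r/w\|^2,\qquad \ee_W(h)=\|\Pi_W(r/w)\|^2 .
\]
We call $\ee(h)$ the \emph{energy} and $\ee_W(h)$ the \emph{local energy} of $h$.

The letters $X,Z,H,R,F,Q$ denote the transforms of $x,z,h,r,f,q$. For example, $X(\zeta)=\int x(t)e^{\im\zeta t}dt$, where $\zeta=u+\im\lambda$. Thus $R=Z^2-X^2=H(Z+X)$. For a function $f$ on $[0,b]$, with $b=1$ or $b=2$, and a set $\Omega\subset\cc$, put
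\[
|F(\zeta)|_*=|F(\zeta)|\,e^{b\min(\lambda,0)},\qquad \|F\|_\Omega^2=\int_\Omega|F|_*^2\,du\,d\lambda .
\]
The reflection $t\mapsto b-t$ exchanges the two half planes. We will therefore prove estimates in the upper half plane only, and use them in both. For $b=2$, Plancherel's theorem gives
\begin{equation}\label{eq:planch}
\|F\|_\cc^2=\pi\int_0^2|f|^2\Big(\frac1t+\frac1{2-t}\Big)dt .
\end{equation}
A number is \emph{dyadic} if it belongs to $\{1,2,4,\dots\}$. The sign $\lesssim$ hides an absolute constant, except in estimates on the random signal, where the constant may depend on the law of $x_0$.

\begin{lemma}\label{lem:spec}
Let $p=1$ or $p=\frac12\max(t,2-t)$, and let $G$ be the transform of $pwg$. Then $\|G\|_\cc\lesssim\|g\|$. If moreover $N\ge1$ and $\|g\|_N^2:=\|g\|^2+N^{-2}D(g)<\infty$, then:
\begin{enumerate}[label=(\roman*)]
\item $|g(t)|^2\lesssim N^2\|g\|_N^2\big(1+\log_+\frac1{Nw(t)}\big)$;
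\item $\|G\|_{|\zeta|\ge M}\lesssim(N/M)^{3/4}\|g\|_N$ for $M\ge N$;
\item for the second choice of $p$ and any $q\in L^2(0,2)$, one has
$|\int q\bar g\,dt|\le\int_\cc|Q|_*|G|_*\,du\,d\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:planch}. Where $w\ge1/(2N)$, (i) is the Sobolev inequality on an interval of length $1/(2N)$. Closer to $0$, use $|g(t)-g(t')|^2\le D(g)|\log(t'/t)|$, and argue in the same way near $2$.

For (ii) we may take $p=1$, since $p$ is bounded and Lipschitz. Let $\psi=\min(1,Mw)$. By (i),
\[
\|(1-\psi)g\|^2\lesssim(N/M)^2\log(eM/N)\,\|g\|_N^2 .
\]
The function $f=w\psi g$ vanishes at $0$ and $2$, and (i) also gives
\[
\int\frac{|f'|^2}{w}\lesssim D(g)+\int\frac{\psi^2|g|^2}{w}\lesssim N^2\log^2(eM/N)\,\|g\|_N^2 .
\]
Now apply \eqref{eq:planch} to $w(1-\psi)g$ and to $f'$, whose transform is $-\im\zeta F$.

Finally, (iii) is the polarized form of \eqref{eq:planch}, because $pw\,(\frac1t+\frac1{2-t})=1$.
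\end{proof}

Splitting $g$ into $(1-\Pi_M)g$ and dyadic spectral pieces, we obtain for dyadic $M$, with the convention $\Pi_{1/2}=0$,
\begin{equation}\label{eq:tails}
\|G\|_{|\zeta|\ge M}\lesssim\|(1-\Pi_M)g\|+\sum_{N\le M\text{ dyadic}}(N/M)^{3/4}\|(1-\Pi_{N/2})g\| .
\end{equation}

\section{Regular frequencies}\label{sec:reg}

We use a small $\eps\in(0,\frac1{100}]$, a large integer $\ell$, and a number $U$ that is large in terms of $\ell$. Set
\[
\eta=\ell^{-1/4},\qquad V=U^{1/100},\qquad W=U^4 .
\]
Let $\Poi_s$ denote the average over $u\in\rr$ with the Poisson kernel $s/(\pi(s^2+u^2))$. A function $x\in L^2(0,1)$ is \emph{regular} if the following conditions hold. Here $C_0$ is an absolute constant, fixed in the proof of Proposition~\ref{prop:reg}.
\begin{enumerate}[label=(R\arabic*)]
\item $|X(\zeta)|_*^2\le(\ell^7+|\zeta|^{1/100})/(1+|\lambda|)$ for $|\zeta|\le U$.
\item For integers $k$ with $\ell^4\le|k|\le U$,
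\[
\max_{[k-1,k+1]}|X|\ge|k|^{-\eps},\qquad \max_{|\zeta-k|\le4}|X|\le|k|^\eps .
\]
\item $\|X\|^2_{|\zeta|\le M}\le C_0M\log M$ for dyadic $M\in[\ell^{600},U]$, and $\|X\|^2_{|\zeta|\le M}\le M^{7/5}$ for $M\ge U$.
\item For dyadic $L\in[\ell^{1200},U^{1/10}]$ and dyadic $\lambda\le L^{1/8}$,
\[
\Poi_{L-\lambda}\Big[\log\big(\sqrt\lambda\,|X(u\pm\im\lambda)|_*+L^{-1/4}\big)\Big]\ge-C_0 .
\]
\item $\ell^{-1/20}\le|X(0)|\le3\ell^{-1/20}$, and the constant function $f^0=-2X(0)$ has $\ee(f^0)\le\eta^2$.
\end{enumerate}
The first four conditions describe typical white noise. The last one provides a bump whose sign is cheap to reverse.

A regular $x$ has three \emph{test points}: the point $0$, and points $u_\pm\in[\pm\ell^4-1,\pm\ell^4+1]$ at which $|X|$ is maximal over these intervals. For large $\ell$,
\begin{equation}\label{eq:test}
|X(u)|^2\ge100\eta\qquad\text{at each test point.}
\end{equation}
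Put $s(0)=-1$ and $s(u_\pm)=1$. We call $f\in H^1(0,1)$ a \emph{reversal} if $\|f\|_{H^1}\le U$ and
\[
|X(u)+F(u)-s(u)X(u)|\le\tfrac12|X(u)|\qquad\text{at each test point.}
\]
The function $f^0$ is a reversal, since its transform equals $-2X(0)$ at $0$ and is $O(\ell^{-4})$ at $u_\pm$.

We return to the random step function $x$. By Hoeffding's inequality and a union bound over a polynomially fine net of frequencies, with probability tending to one
\begin{equation}\label{eq:basic}
\Big|\int_{t'}^t(x-\mu\sqrt n)e^{\im u\tau}d\tau\Big|\lesssim\sqrt{(t-t')\log n},\qquad |y_j-\mu^2w_j|\lesssim\sqrt{w_j\log n},
\end{equation}
for all $0\le t'<t\le1$, all real $u$ and all $j$. Integration by parts then shows that the transform $\Xi$ of $x-\mu\sqrt n$ satisfies
\begin{equation}\label{eq:Xi}
|\Xi(\zeta)|_*^2\lesssim\log n/(1+|\lambda|)\qquad(\zeta\in\cc).
\end{equation}

\begin{proposition}\label{prop:reg}
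Fix $\eps$, a sufficiently large $\ell$, and $0<\delta\le10^{-3}$, and let $U=n^\delta$. With probability tending to one, $x(t)e^{\im\omega t}$ is regular for at least $n^{1/5}$ of the frequencies $\omega=n^{3/4}+j\sqrt n$, $1\le j\le n^{1/4}$.
\end{proposition}

\begin{proof}
\emph{White noise.} Let $B$ be a standard complex Brownian motion and $X^\circ(\zeta)=\int_0^1e^{\im\zeta t}dB(t)$. We claim that, with probability tending to one as $\ell\to\infty$,
\begin{equation}\label{eq:gauss}
\begin{gathered}
|X^\circ(\zeta)|_*^2\lesssim\frac{\log(\ell+|\zeta|)}{1+|\lambda|},\qquad \max_{[k-1,k+1]}|X^\circ|\ge2|k|^{-\eps},\\
\|X^\circ\|^2_{|\zeta|\le M}\lesssim M\log M,\qquad \Poi_{L-\lambda}\big[\log_-\big(\sqrt\lambda\,|X^\circ(u\pm\im\lambda)|_*\big)\big]\lesssim1 .
\end{gathered}
\end{equation}
Here $\zeta$ is arbitrary, and $k,M,L,\lambda$ range as in (R2)--(R4), without the upper limits involving $U$.

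In the upper half plane the covariance of $X^\circ$ is $O(1/(1+|u-u'|+\lambda+\lambda'))$. By the mean value inequality, the supremum of $\sqrt{1+\lambda}\,|X^\circ|$ over a disk of radius $(1+\lambda)/2$ centered at height $\lambda$ has a Gaussian tail. A union bound gives the first estimate.

The values of $X^\circ$ at $J$ equally spaced points of $[k-1,k+1]$ have a nondegenerate Gaussian law that does not depend on $k$. So the second estimate fails with probability at most $C_J|k|^{-2\eps J}$, which is summable for $J>1/\eps$.

The third quantity has mean $O(M\log M)$ and variance $O(M^2)$. Chebyshev's inequality suffices, since $\sum(\log M)^{-2}$ converges over dyadic $M\ge2$.

The fourth quantity has bounded mean. The correlation between functions of two jointly Gaussian vectors is at most their largest linear correlation \cite[Chapter~10]{J}, which here is $O(\lambda/(\lambda+|u-u'|))$. The variance is therefore $O(\lambda L^{-1}\log L)$, and this is summable over the dyadic $L$ and $\lambda$ in question.

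\smallskip\noindent
\emph{A bump in a quiet zone.} The numbers $a_k=X^\circ(2\pi k)$ are independent standard complex Gaussians, and $B'=\sum a_ke^{-2\pi\im kt}$. Replace the $a_k$ with $|k|\le\ell$ by independent copies $\tilde a_k$ conditioned on
\[
|\tilde a_0-2\ell^{-1/20}|\le\ell^{-2},\qquad|\tilde a_k|\le\ell^{-2}\quad(0<|k|\le\ell).
\]
The resulting path $\tilde B$ is a Brownian motion conditioned on an event of positive probability. The derivative of $\tilde B-B$ is a trigonometric polynomial of degree $\ell$. With probability tending to one, the moduli of its coefficients sum to at most $\ell^{3/2}$. In that case the transform $\tilde X$ of $d\tilde B$ satisfies $|\tilde X-X^\circ|_*\le\frac12\ell^3/(1+|\zeta|)$.

The Fourier series also shows that
\[
\int_0^1\frac{|\tilde B(t)-t\tilde B(1)|^2}{t(1-t)}\,dt
\]
has mean $O(\ell^{-1}\log\ell)$. So it is at most $\eta^2$ with probability tending to one. Now fix $\ell$ large. By inner regularity there is a compact set $\mathcal G$ of continuous paths, of Wiener measure $p_0>0$, such that every $\tilde B\in\mathcal G$ has these properties for some $X^\circ$ satisfying \eqref{eq:gauss}.

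\smallskip\noindent
\emph{Paths near $\mathcal G$ are regular.} Put $B_\omega(t)=\int_0^tx(\tau)e^{\im\omega\tau}d\tau$, and let $X$ be the transform of $xe^{\im\omega t}$. Suppose that \eqref{eq:basic} holds and that $B_\omega$ is within uniform distance $n^{-1/300}$ of $\mathcal G$. Integration by parts gives
\[
|X-X^\circ|_*\le\ell^3/(1+|\zeta|)\qquad(|\zeta|\le2U).
\]
Together with \eqref{eq:gauss}, this yields (R1), (R2) and the first half of (R3).

It also yields (R4). For $\sqrt L\le|u|\le U$ the argument of the logarithm is at least $\sqrt\lambda|X^\circ|_*$. The other values of $u$ have Poisson measure $O(L^{-1/2})$, and there the argument is at least $L^{-1/4}$. This fixes $C_0$.

The mean of the signal contributes $O(\sqrt n/(1+|\zeta+\omega|))$ to $|X|_*$. The square integral of this over $|\zeta|\le M$ is $O(M^2n^{-1/2})$ if $M\le\omega/2$, and $O(n\log M)$ otherwise. With \eqref{eq:Xi} we get the second half of (R3).

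Finally, $X(0)=B_\omega(1)$, and a direct computation gives
\[
\ee(f^0)=16|X(0)|^2\int_0^1\frac{|B_\omega(t)-tB_\omega(1)|^2}{t(1-t)}\,dt .
\]
Within $n^{-2}$ of the endpoints we use the bound $|B_\omega'|\lesssim\sqrt n$, and elsewhere we compare with $\tilde B$. The integral is at most $2\eta^2+o(1)$, and (R5) follows.

\smallskip\noindent
\emph{Counting.} We use Yurinskii's coupling \cite[Chapter~10]{P}. If $\Sigma$ is a sum of independent centered vectors in $\rr^d$ whose third absolute moments sum to $b$, then for each $a>0$ it can be coupled with a centered Gaussian vector of the same covariance, so that their distance exceeds $3a$ with probability at most $Cb'(1+|\log b'|/d)$, where $b'=bd/a^3$.

Take two distinct frequencies $\omega,\omega'$ from our list. Divide $[0,1]$ into $\lfloor n^{1/100}\rfloor$ nearly equal intervals with endpoints in $n^{-1}\mathbb Z$, and let $\Sigma$ collect the centered increments of $B_\omega$ and $B_{\omega'}$. Then $b\lesssim n^{-1/2}$. Since $|\omega\pm\omega'|\ge\sqrt n$ and $\omega/n\lesssim n^{-1/4}$, the covariances differ by $O(n^{-1/2})$ from those of two independent complex Brownian motions. The means of $B_\omega$ and $B_{\omega'}$ are $O(n^{-1/4})$. By \eqref{eq:basic}, the oscillation on each interval is $O(n^{-1/200}\sqrt{\log n})$.

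Taking $a=n^{-1/10}$, we can thus couple $(B_\omega,B_{\omega'})$ with two independent Brownian motions to within $n^{-1/300}$, with probability $1-o(1)$, uniformly in the pair. As $\mathcal G$ is closed, the events $\{\operatorname{dist}(B_\omega,\mathcal G)\le n^{-1/300}\}$ have probability $p_0+o(1)$ and pairwise covariances $o(1)$. Chebyshev's inequality completes the proof.
\end{proof}

\section{Localization}\label{sec:loc}

This section is deterministic. It shows that any perturbation with the sign pattern of a reversal can be replaced by a smooth one, whose \emph{total} energy is essentially no larger than the \emph{local} energy of the original.

\begin{proposition}\label{prop:loc}
There are absolute constants $\alpha\in(0,10^{-4}]$ and $\eps>0$ such that the following holds for all large $\ell$, and all $U$ large in terms of $\ell$. Let $x$ be regular, and let $h\in L^2(0,1)$ satisfy
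\begin{enumerate}[label=(\alph*)]
\item $\ee(h)\le V^2$, and $|H(\zeta)|_*^2\le V/(1+|\lambda|)$ for all $\zeta$;
\item $\ee_W(h)\le\eta^2$;
\item $s(u)\re\big(Z(u)/X(u)\big)\ge0$ at the three test points.
\end{enumerate}
Then there is a reversal $f$ with $\ee(f)\le\ee_W(h)+U^{-\alpha/12}$.
\end{proposition}

\begin{proof}
We choose in turn a large integer $\Lambda$, the exponent $\alpha=\min(1/\Lambda,10^{-4})$, then $\eps$, and then $\ell$. The constants hidden by $\lesssim$ depend on none of these. In this proof, $o(1)$ refers to $\ell\to\infty$.

Let $\rho=r/w$, $\rho^\flat=\Pi_W\rho$ and $\rho^\sharp=\rho-\rho^\flat$, and split $R=R^\flat+R^\sharp$ accordingly. Put
\[
E=\ee_W(h)=\|\rho^\flat\|^2,\qquad T(M)=\|(1-\Pi_M)\rho^\flat\|^2 .
\]
By (a), and since $\int w=1$,
\begin{equation}\label{eq:sharp}
|\langle\rho^\sharp,g\rangle|\le VW^{-1}D(g)^{1/2},\qquad\text{hence}\qquad|R^\sharp(\zeta)|_*\le V|\zeta|/W .
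\end{equation}
Moreover $|R^\flat|_*\lesssim\eta/(1+|\lambda|)$ and $|H|^2\lesssim|X|^2+|R|$. Using (R1) for $|\zeta|\le U$ and (a) elsewhere, we get
\begin{equation}\label{eq:crude}
|H(\zeta)|_*^2\lesssim\frac{\ell^7+|\zeta|^{1/100}}{1+|\lambda|}\qquad(\zeta\in\cc).
\end{equation}
Call a dyadic $L\in[\ell^{1200},U^{1/10}]$ \emph{admissible} if $T(M)\le2M^{-\alpha}$ for all dyadic $M\le L$. In Steps 1--4, $L$ is admissible. By \eqref{eq:tails} and \eqref{eq:sharp},
\begin{equation}\label{eq:Rtail}
\|R\|_{|\zeta|\le U}\lesssim1,\qquad\|R\|^2_{M\le|\zeta|\le U}\lesssim\min(M,L)^{-\alpha}\quad(M\ge1).
\end{equation}

\smallskip\noindent
\emph{Step 1: the sign does not change outside the bump.} For integers $k$ with $\ell^4\le|k|\le L^8$, let $\delta_k=\max_{|\zeta-k|\le4}|R|$. By the mean value inequality, $\delta_k\lesssim\|R\|_{|\zeta-k|\le5}\lesssim|k|^{-\alpha/16}$.

By (R2), both factors of $R=(Z-X)(Z+X)$ are at most $A_k=C|k|^\eps$ on the disk $|\zeta-k|\le4$. One of them, say $\Phi$, has modulus at least $|k|^{-\eps}$ at some point of $[k-1,k+1]$. The Poisson integral of $\log(A_k/|\Phi|)$ from the boundary circle is a nonnegative harmonic function, and at that point it is at most $\log(A_k|k|^\eps)$. By Harnack's inequality it is $O(\log(A_k|k|^\eps))$ on $|\zeta-k|\le2$. The logarithm of the modulus of the other factor is subharmonic, so
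\[
|R/\Phi|\lesssim|k|^{C'\eps}\delta_k\qquad\text{on }|\zeta-k|\le2,
\]
with an absolute constant $C'$. Fix $\eps=\alpha/(320(C'+1))$. Then this bound is $o(|k|^{-\eps})$.

By (R2), the two factors cannot both be this small on $[k-1,k+1]$. So the small factor is the same for consecutive $k$. At $u_\pm$, condition (c) gives $|Z+X|\ge|X|$. Hence the small factor is always $Z-X=H$. We sum over $k$ using \eqref{eq:Rtail}, and use \eqref{eq:crude} for $|u|\le\ell^4$. This gives
\begin{equation}\label{eq:mass}
\int_{|u|\le L^8}|H(u)|^2du\lesssim L^{0.01},\qquad\int_{L^{0.7}\le|u|\le L^8}|H(u)|^2du\lesssim L^{-0.65\alpha}.
\end{equation}

\smallskip\noindent
\emph{Step 2: smoothing.} Let $f=f_L$ solve $f-L^{-2}f''=h$ on $(0,1)$, with $f(0)=f(1)=0$, and extend it by zero. The jumps of $f'$ at $0$ and $1$ give constants $c_0,c_1$ such that
\begin{equation}\label{eq:FL}
(1+\zeta^2/L^2)F(\zeta)=H(\zeta)-c_0-c_1e^{\im\zeta}.
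\end{equation}
Evaluating at $\zeta=\pm\im L$, we find
\begin{equation}\label{eq:c}
\kappa_L:=|c_0|+|c_1|\lesssim|H(\im L)|_*+|H(-\im L)|_*\lesssim L^{-0.495}.
\end{equation}

We check that $f$ is a reversal. By \eqref{eq:crude} and \eqref{eq:FL}, $\|f\|_{H^1}\lesssim L^2$, and $|F-H|\lesssim L^{-0.4}$ at the test points. At those points $|R|\le2\eta\le|X|^2/50$ by \eqref{eq:test}, and $|Z+sX|\ge|X|$ by (c). Hence $|Z-sX|\le|X|/50$, as needed.

Let $r_L=2x*f+f*f$ and $g=r_L/w$, so that $\ee(f)=\|g\|^2$. From \eqref{eq:FL},
\[
r_L-L^{-2}r_L''=r-q,
\]
where $q\in L^2(0,2)$ has transform $Q=Q_1+Q_2$, with
\[
Q_1=2(c_0+c_1e^{\im\zeta})X,\qquad Q_2=H^2-(1+\zeta^2/L^2)F^2 .
\]
In particular $r_L\in H^2(\rr)$ is supported in $[0,2]$, so $g\in H^1_0(0,2)$ by Hardy's inequality. The form of $w$ gives
\[
-\re\int r_L''\,\bar g=\re\int(wg)'\bar g'=D(g)+|g(1)|^2\ge D(g).
\]
Therefore $\re\langle\rho-g,g\rangle\ge L^{-2}D(g)-|\int q\bar g|$. Put
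\[
\Theta=\|\rho^\flat-g\|^2+L^{-2}D(g).
\]
We expand $E-\|g\|^2=\|\rho^\flat-g\|^2+2\re\langle\rho^\flat-g,g\rangle$ and use \eqref{eq:sharp}, to obtain
\begin{equation}\label{eq:energy}
E-\ee(f)\ge\Theta-2\Big|\int q\bar g\Big|-2L^{-1}\Theta^{1/2}.
\end{equation}
Since $\|(1-\Pi_L)g\|\le L^{-1}D(g)^{1/2}$, we also have
\begin{equation}\label{eq:TTheta}
T(L)\le2\Theta .
\end{equation}

\smallskip\noindent
\emph{Step 3: the boundary coefficients.} We show that
\begin{equation}\label{eq:hardy}
\kappa_L^2\,L\log L\lesssim\sum_{\substack{\sqrt L<N\le U/4\\N\text{ dyadic}}}\min\Big(\frac NL,\frac LN\Big)^{1/2}\|R\|^2_{N/4\le|\zeta|\le2N}+L^{-1/3}.
\end{equation}
Fix a dyadic $\lambda\le L^{1/8}$, and write $\Poi=\Poi_{L-\lambda}$ for the average over the line at height $\lambda$. Then $\log|H(\im L)|\le\Poi[\log|H|]$. We add (R4), and apply Jensen's inequality and the bound $2|XH|\le|R|+|H|^2$. The result is
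\[
|H(\im L)|\lesssim\sqrt\lambda\,\Poi|R|+\sqrt\lambda\,\Poi|H|^2+L^{-1/4}\,\Poi|H| .
\]
By subharmonicity, \eqref{eq:mass} and \eqref{eq:crude}, we have $\Poi|H|^2\le\Poi_L|H(u)|^2\lesssim L^{-0.99}$. So the last two terms are $O(L^{-0.7})$.

In the first term, the range $|u|\le\sqrt L$ contributes $O(L^{-3/4})$, by Cauchy--Schwarz, the mean value inequality and \eqref{eq:Rtail}. The range $|u|>U/8$ contributes $O(LV/U)$, by (a). For the remaining range put
\[
e_{N,\lambda}=\lambda\int_{N/2<|u|\le N}|R(u+\im\lambda)|^2du .
\]
Cauchy--Schwarz on each dyadic block, and then in the sum over $N$, gives
\[
L|H(\im L)|^2\lesssim\sum_N\min\Big(\frac NL,\frac LN\Big)^{1/2}e_{N,\lambda}+L^{-0.4}.
\]
The mean value inequality on disks of radius $\lambda/2$ shows that $\sum_\lambda e_{N,\lambda}\lesssim\|R\|^2_{N/4\le|\zeta|\le2N}$. The number of available $\lambda$ is of order $\log L$. Summing over them, and treating $-\im L$ in the same way, proves \eqref{eq:hardy}.

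\smallskip\noindent
\emph{Step 4: the error term.} Put $\tau=L^{-\alpha}$ and $\sigma=(\tau+\Theta)^{1/2}$. We show that
\begin{equation}\label{eq:error}
\Big|\int q\bar g\Big|\lesssim\sigma\Big(\kappa_L\sqrt{L\log L}+L^{-\alpha/20}\tau^{1/2}\Big).
\end{equation}
By admissibility, $\|(1-\Pi_M)g\|\lesssim\sigma(L/M)^{\alpha/2}$ for $M\le L$, and $\|g\|\lesssim\sigma L^{\alpha/2}$. For $M\ge L$ we have $\|(1-\Pi_M)g\|\le\sigma L/M$. Let $G$ be as in Lemma~\ref{lem:spec}(iii). Then \eqref{eq:tails} gives $\|G\|_\cc\lesssim\sigma L^{\alpha/2}$ and
\begin{equation}\label{eq:G}
\|G\|_{|\zeta|\ge M}\lesssim
\begin{cases}\sigma(L/M)^{\alpha/2},&1\le M\le L,\\ \sigma(L/M)^{3/4},&M\ge L.\end{cases}
\end{equation}
By that lemma it suffices to estimate $\int|Q|_*|G|_*$.

We have $|Q_1|_*\le2\kappa_L|X|_*$. Apply Cauchy--Schwarz on a central disk of radius about $\sqrt L$ and on the dyadic annuli outside it. By (R3) and \eqref{eq:G}, the resulting series is dominated by the annulus $|\zeta|\approx L$. This gives the first term of \eqref{eq:error}.

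For $Q_2$ we use $Q_2=H^2-(H-c_0-c_1e^{\im\zeta})^2/(1+\zeta^2/L^2)$ and consider three regions.

\emph{The region $|\zeta|\le L^{0.8}$.} Here $|Q_2|\lesssim L^{-0.4}|H|^2+\kappa_L|H|+\kappa_L^2$. By \eqref{eq:crude}, $|H|^2\lesssim L^{0.01}/(1+\lambda)$. By \eqref{eq:mass}, \eqref{eq:crude} and the Poisson formula, $\int|H|^2du\lesssim L^{0.01}$ on each horizontal section of the region. With \eqref{eq:c}, the norm of $Q_2$ on the region is $O(L^{-0.09})$. The contribution to the integral is $O(\sigma L^{\alpha/2-0.09})$.

\emph{The region $\Omega=\{L^{0.8}\le|\zeta|\le L^4\}$.} Bound $|H|$ by the Poisson integral of $|H(u)|$, and split the real line into three parts.
\begin{itemize}
\item The part $|u|\le L^{0.7}$ contributes $O(L^{0.355}/|\zeta|)$ to $|H|$, and so $O(L^{-0.18})$ to $\int_\Omega|H|^4$.
\item The part $|u|\ge L^8$ contributes $O(\lambda L^{-7.9})$ to $|H|$, which is negligible.
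\item Let $v$ be the restriction of $|H|$ to the rest of the line, and $v^*$ its maximal function. The Poisson integral of $v$ is $O(\min(v^*(u),\lambda^{-1/2}\|v\|_2))$. The integral of its fourth power over the half plane is therefore $O(\|v\|_2^2\|v^*\|_2^2)=O(\|v\|_2^4)$.
\end{itemize}
By \eqref{eq:mass} we conclude that $\|H^2\|_\Omega\lesssim L^{-0.65\alpha}$.

Outside the disks $|\zeta\mp\im L|\le L/2$ we have
\begin{equation}\label{eq:Q2}
|Q_2|_*\lesssim|H|_*^2+\kappa_L^2L^2/(L^2+|\zeta|^2).
\end{equation}
On these disks the mean value inequality gives $|H|_*^2\lesssim\|H^2\|_\Omega/L$. By \eqref{eq:c} the same bound holds for $\kappa_L^2$, and by the maximum principle it holds for $|Q_2|_*$ on the disks. Hence $\|Q_2\|_\Omega\lesssim L^{-0.65\alpha}$. By \eqref{eq:G}, this region contributes $O(\sigma L^{-0.55\alpha})$.

\emph{The region $|\zeta|\ge L^4$.} By \eqref{eq:crude} and \eqref{eq:Q2}, $\|Q_2\|_{M\le|\zeta|\le2M}\lesssim M^{0.51}$. The contribution is at most a constant times
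\[
\sigma\sum_{M\ge L^4\text{ dyadic}}M^{0.51}(L/M)^{3/4}\lesssim\sigma L^{-0.2}.
\]
This proves \eqref{eq:error}.

\smallskip\noindent
\emph{Step 5: induction on the scale.} Call $L$ \emph{good} if it is admissible and $T(L)\le L^{-\alpha}$. By (b) and $\alpha\le10^{-4}$, the least dyadic number not below $\ell^{1200}$ is good.

Let $L'<U^{1/12}$ be good. Since $T$ is nonincreasing and $2^{\alpha\Lambda}\le2$, all of $2L',4L',\dots,2^\Lambda L'$ are admissible. We sum \eqref{eq:hardy} over these $\Lambda$ scales. The total weight of the annulus indexed by $N$ is $O(\min(1,N/L')^{1/2})$, with a constant that does not depend on $\Lambda$. By \eqref{eq:Rtail}, the sum of the annulus terms is $O(L'^{-\alpha})$. One of these scales $L$ therefore satisfies
\[
\kappa_L^2L\log L\lesssim(\Lambda^{-1}+o(1))L^{-\alpha}.
\]
For this $L$, \eqref{eq:energy} and \eqref{eq:error} give
\[
E-\ee(f_L)\ge\Theta-C(\Lambda^{-1/2}+o(1))(\tau+\Theta),
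\]
with an absolute constant $C$. Choosing $\Lambda$, and then $\ell$, large enough, we arrive at
\begin{equation}\label{eq:final}
E-\ee(f_L)\ge0.9\,\Theta-0.1\,L^{-\alpha}.
\end{equation}
If $\ee(f_L)\le E$, we are done. If $L\ge U^{1/12}$, we are also done, by \eqref{eq:final}. Otherwise $\Theta\le L^{-\alpha}/9$, so $L$ is good by \eqref{eq:TTheta}, and we repeat the argument with $L$ in place of $L'$. The scale at least doubles each time, so the process stops.
\end{proof}

\section{The traps of the algorithm}\label{sec:traps}

Fix $\alpha$ and $\eps$ as in Proposition~\ref{prop:loc}, and a large $\ell$. Put
\[
U=n^\delta,\qquad K=\lceil U^{\alpha/20}\rceil,\qquad\gamma=\alpha\delta/20 .
\]
Several errors below have the form $O(U^Cn^{-c'})$, with absolute constants $C,c'>0$. We call them \emph{negligible}, and we fix the absolute constant $\delta\le10^{-3}$ so small that all of them tend to zero. They are uniform in all choices made.

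We work on the event that \eqref{eq:basic} holds and that Proposition~\ref{prop:reg} provides regular frequencies $\omega_1,\dots,\omega_K$. Write $X_k$, $\ee^k$ and $\ee_W^k$ for the transform and the energies associated with $xe^{\im\omega_kt}$. For $z\in\rr^n$, let $Z_k$ be the transform of $ze^{\im\omega_kt}$, and put
\[
h_k=(z-x)e^{\im\omega_kt},\qquad E_k(z)=\ee_W^k(h_k).
\]

\subsection{Comparison with the I-divergence}

With $r=z*z-y$ and $\varphi(t)=t-\log(1+t)$, we have $\ii(z)=\sum_jy_j\varphi(r_j/y_j)$. The next two lemmas bound this from below and from above.

\begin{lemma}\label{lem:lower}
Let $z\ge0$ satisfy $\mu^2\ii(z)\le K$. Then each $h_k$ satisfies condition (a) of Proposition~\ref{prop:loc}, and
\[
\sum_{k=1}^KE_k(z)\le\mu^2\ii(z)+o(1).
\]
\end{lemma}

\begin{proof}
Since $\varphi(t)\gtrsim\min(t^2,|t|)$ and $y_j\asymp w_j$, we have $\sum r_j^2/w_j\lesssim\ii(z)+\ii(z)^2$. By \eqref{eq:trap}, $\|r/w\|\le V^{1/2}$ for large $n$. In particular $|R|_*\lesssim V^{1/2}/(1+|\lambda|)$.

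Modulation only translates $\zeta$, so it suffices to bound the transform $H$ of $z-x$. For $\lambda\ge1$, the transform of the constant $\mu\sqrt n$ has modulus of order $\sqrt n/|\zeta|$. Consider the convex set
\[
\{\lambda\ge1,\ |\zeta|^2\le n\lambda V^{-3/4}\}.
\]
On it, \eqref{eq:Xi} gives $|Z^2-X^2|\le\frac12|X|^2$, so $\re(Z/X)$ does not vanish. This real part is nonnegative at $\zeta=\im$, because $z\ge0$. Hence $|Z+X|\ge|X|$ on the set, and $|H|^2\le|R|$ there. On the rest of $\{\lambda\ge1\}$ we have $|H|^2\lesssim|X|^2+|R|\lesssim V^{3/4}/\lambda$. Reflection handles $\lambda\le-1$, and the maximum principle handles the strip in between. This proves (a).

Write $r=r^{\rm in}+r^{\rm ed}$, where $r^{\rm ed}$ interpolates the entries with $w_j\le n^{1/4}$. For the other entries, $r_j/y_j$ and $y_j/(\mu^2w_j)-1$ are negligible. So \eqref{eq:trap} gives
\[
\|r^{\rm in}/w\|^2\le2\mu^2\ii(z)+o(1).
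\]
The function $r^{\rm ed}$ is supported where $w\le2n^{-3/4}$. By Lemma~\ref{lem:spec}(i), a unit vector in the range of $\Pi_W$ has negligible norm on that set. Thus $r^{\rm ed}$ changes each $E_k(z)$ by a negligible amount.

For unit vectors $g_1,g_2$ in the range of $\Pi_W$, integration by parts and Lemma~\ref{lem:spec}(i) give $|\langle e^{\im at}g_1,g_2\rangle|\lesssim W^2/|a|$. The $2K$ subspaces $e^{\pm\im\omega_kt}\operatorname{ran}\Pi_W$ are therefore orthogonal up to a negligible error. Since $r$ is real, its projections for the two signs have equal norm. Bessel's inequality now gives $2\sum_kE_k(z)\le\|r^{\rm in}/w\|^2+o(1)$.
\end{proof}

\begin{lemma}\label{lem:upper}
Let $f_1,\dots,f_K$ satisfy $\|f_k\|_{H^1}\le U$. There is a strictly positive $z\in\rr^n$ with $\|z-x\|_2\le2\sum_k\|f_k\|_2$ such that
\[
\mu^2\ii(z)\le\sum_k\ee^k(f_k)+o(1),
\]
and such that $Z_k=X_k+F_k+o(1)$ at the test points of $\omega_k$, for each $k$.
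\end{lemma}

\begin{proof}
Let $h=\sum_k2\re(f_ke^{-\im\omega_kt})$. Let $\tilde h$ be the step function obtained by averaging $h$ over the cells $[j/n,(j+1)/n)$, and put $z=x+\tilde h$. Then $\|h-\tilde h\|_2\lesssim KUn^{-1/4}$. The frequencies $\pm\omega_k$ are $\sqrt n$-separated, so integration by parts gives the claim on the test points.

The entries of the vector $z-x$ are $O(KU/\sqrt n)$. Hence $z>0$ and $r_j/y_j=O(KU/\sqrt n)$. The indices with $w_j\le n^{1/4}$ contribute negligibly to $\ii(z)$. By \eqref{eq:basic}, it remains to show that $\sum r_j^2/w_j\le2\sum_k\ee^k(f_k)$, up to a negligible error.

Since $x$ is a step function, $x*\tilde h$ and $x*h$ agree at the nodes $t_j$. In $h*h$, the convolutions of terms with different frequencies are $O(U^2/\sqrt n)$. Thus, with $r^k=2(xe^{\im\omega_kt})*f_k+f_k*f_k$,
\[
r_j=\sum_k2\re\big(e^{-\im\omega_kt_j}r^k(t_j)\big)+O(K^2U^2n^{-1/4}).
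\]
The functions $r^k$ vanish at $0$ and $2$. By \eqref{eq:basic} and integration by parts,
\[
|r^k(t)-r^k(t')|\lesssim U^2\big(\sqrt{|t-t'|\log n}+n^{-1/4}\big).
\]
So the nodes with $w(t_j)\le n^{-1/20}$ contribute negligibly to $\sum r_j^2/w_j$. Group the others into intervals of length about $n^{-3/8}$. On each interval, $r^k/\sqrt w$ is constant up to a negligible error, and the average of $e^{\im(\omega_k\pm\omega_l)t_j}$ is $O(n^{-1/8})$ unless the exponent vanishes. Expanding the square leaves only Riemann sums for $2\int|r^k|^2/w$ over part of $[0,2]$.
\end{proof}

\subsection{Construction of the minimizers}

\begin{proof}[Proof of Theorem~\ref{thm}]
For $S\subset\{1,\dots,K\}$, let $\Omega_S$ be the set of $z\in\rr^n_+$ that satisfy the $3K$ linear inequalities
\[
\pm\re\big(Z_k(u)/X_k(u)\big)\ge0,\qquad u\text{ a test point of }\omega_k .
\]
The sign is negative exactly when $k\in S$ and $u=0$. Let $\Omega_S^\circ$ be the subset on which all these inequalities are strict. The sets $\Omega_S^\circ$ are relatively open in $\rr^n_+$ and pairwise disjoint, and $x\in\Omega_\emptyset^\circ$.

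If we apply Lemma~\ref{lem:upper} with a reversal $f_k$ for each $k\in S$, and $f_k=0$ otherwise, the resulting point belongs to $\Omega_S^\circ$. Let $z^S$ minimize $\ii$ over the closed set $\Omega_S$. Using the reversals $f^0$ of (R5), we get
\begin{equation}\label{eq:level}
\mu^2\ii(z^S)\le|S|\eta^2+o(1).
\end{equation}
We claim that
\begin{equation}\label{eq:barrier}
\mu^2\ii(z)\ge\mu^2\ii(z^S)+100\eta^2\qquad\text{for all }z\in\Omega_S\setminus\Omega_S^\circ .
\end{equation}
By \eqref{eq:level} we may assume that $\mu^2\ii(z)\le K$, so Lemma~\ref{lem:lower} applies. For some $k_0$ and some test point $u$, the ratio $Z_{k_0}(u)/X_{k_0}(u)$ is purely imaginary. There $|Z_{k_0}^2-X_{k_0}^2|\ge|X_{k_0}|^2\ge100\eta$. By \eqref{eq:sharp},
\[
E_{k_0}(z)\ge(99\eta)^2 .
\]

For $k\in S$ with $E_k(z)\le\eta^2$, let $f_k$ be the reversal that Proposition~\ref{prop:loc} associates with $h_k$. For the other $k\in S$, take the reversal $f^0$. In both cases
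\[
\ee^k(f_k)\le\min(E_k(z),\eta^2)+U^{-\alpha/12}.
\]
Since $KU^{-\alpha/12}\to0$, Lemmas~\ref{lem:upper} and~\ref{lem:lower} give
\begin{align*}
\mu^2\ii(z^S)&\le\sum_{k\in S}\min(E_k(z),\eta^2)+o(1)\\
&\le\sum_{k=1}^KE_k(z)-(99^2-1)\eta^2+o(1)\\
&\le\mu^2\ii(z)-(99^2-1)\eta^2+o(1).
\end{align*}
This proves \eqref{eq:barrier}.

Now define
\[
\mathcal T_S=\{z\in\Omega_S:\ \mu^2\ii(z)<\mu^2\ii(z^S)+50\eta^2\}.
\]
By \eqref{eq:barrier}, this set is relatively open in $\rr^n_+$, and its closure is a compact subset of $\Omega_S^\circ$. It contains $z^S$, which is therefore a local minimizer of Problem~\ref{problem}. For $S\ne\emptyset$ we have $z^S\ne x$, so $\ii(z^S)>0$. The upper bound in (i) follows from \eqref{eq:level}, if $\ell$ is large in terms of $\beta$ and the law of $x_0$.

Suppose that $z^t\in\mathcal T_S$. By Lemma~\ref{lem:segment} and \eqref{eq:barrier}, the segment from $z^t$ to $z^{t+1}$ does not meet $\Omega_S\setminus\Omega_S^\circ$. So it stays in $\mathcal T_S$, which proves (ii).

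For $S=\{k\}$, the point built from $f^0$ in Lemma~\ref{lem:upper} has $\mu^2\ii\le\eta^2+o(1)$, so it belongs to $\mathcal T_S$. Its distance from $x$ is at most $12\ell^{-1/20}$, which gives (iii) for large $\ell$. Finally, $K\ge m^\gamma$, and $\gamma$ depends neither on $\ell$ nor on the law of the signal.
\end{proof}

\subsection{Further considerations}

The theorem concerns the criterion and its descent algorithm. It makes no claim of computational hardness: with exact data, $x$ can be computed in polynomial time as the square root of a polynomial, see~\cite{BC}. It also does not assert that the minimizers $z^S$ are isolated, only that they lie in different traps.

Two natural strengthenings are not proved here. First, the exponent $\gamma$ is very small, and the theorem says nothing about signals as short as those in the experiments of \cite{FS}. A positive fraction of the frequencies we examined are regular, which suggests that the true number of local minima is exponential in $m$. Our argument needs the sum of the $K$ localization errors to stay below one barrier, and so it does not reach that order.

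Second, we have not estimated the probability that a flat or random starting point leads to a trap. We conjecture that, for the random signals considered here, the probability of recovering $x$ from such a start tends to zero as $m\to\infty$.

\end{document}
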